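# Overparameterization in Gaussian Multi-Index Models: Exponential Lower Bounds and a Sharp Polynomial Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many randomly initialized neurons gradient flow on the correlation loss needs to find the index vectors of a fixed target $f^*(x)=\sum_{j=1}^k\sigma^*(v_j^Tx)$ as the input dimension $d$ grows. For orthogonal index vectors, Şimşek, Bendjeddou and Hsu obtained a width of order $k\log k$, independent of $d$. We determine how far this independence extends. We construct a target with three index vectors and a degree-five activation whose loss has no spurious local minima, yet which requires $e^{\Theta(d)}$ neurons. It is an arbitrarily small perturbation of a target learned with $O(k\log k)$ neurons. More generally, every non-orthogonal frame requires exponential width for some activation, and every activation with more than one Hermite component requires growing width for some nearly orthogonal frame. Even activations avoid the exponential cost. With information exponent $p$ and smallest Gram eigenvalue $\lambda$, they need $O(d^\alpha)$ neurons, where $\alpha=\frac12[(p-1)k/\lambda-(p+k-2)]$. This exponent is attained for every $k\ge2$, even $p\ge4$ and $\lambda\in(0,1)$.

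## 1 Introduction

A multi-index function depends on a few directions of its input. The input dimension controls the time needed to find these directions (Ben Arous et al., 2021). One might expect it to have little effect on the number of neurons, because the relevant dynamics takes place in a subspace of fixed dimension. We show that its effect can be exponential.

We use the model of Şimşek et al. (2025). The input is standard Gaussian in $\mathbb R^d$, and the index vectors $v_1,\dots,v_k$ are linearly independent unit vectors. Each of $n$ neurons starts independently and uniformly on the unit sphere and follows
$$
\dot w=-(I-ww^T)\nabla L(w),\qquad L(w)=-\mathbb E\big[\sigma(w^Tx)f^*(x)\big].\tag{1}
$$
The neurons do not interact. If one neuron finds a given index vector with probability $\pi$, then order $1/\pi$ neurons are necessary and sufficient to find it with constant probability.

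Şimşek et al. (2025) obtain width $k\log k$ for orthogonal frames. For equiangular frames, they prove that the average of the index vectors becomes a local minimum above an explicit threshold. Other guarantees for orthogonal or nearly orthogonal frames also use widths that depend on $d$ at most polylogarithmically (Oko et al., 2024; Ren et al., 2025). Known obstacles include minima at the average direction (Li et al., 2026), other geometry-dependent local minima (Sandbrink et al., 2026), and unequal component weights (Sharan and Valiant, 2017). We know of no earlier width lower bound in this model that grows with $d$ for a fixed target.

Two earlier ideas are close to our mechanism. Small initializations align ReLU neurons with a few directions (Maennel et al., 2018), and this can defeat overparameterization (Boursier and Flammarion, 2024). Here the neurons have unit norm, and high dimension supplies the small parameter. Also, atypical exits from a hyperbolic repelling equilibrium have polynomially small probability (Bakhtin and Chen, 2019). Our equilibrium is degenerate, and both polynomial and exponential rates occur.

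We prove the following:

- a loss whose only local minima lie near the $k$ index vectors can require $e^{\Theta(d)}$ neurons to find more than one of them (Section 2.1);
- orthogonal frames are the only frames with a dimension-free guarantee for all activations (Section 2.2);
- activation pairs sharing exactly one Hermite component are the only pairs with a dimension-free guarantee for all frames (Section 2.3);
- polynomial width always suffices for even activations, and we find the exact worst-case exponent (Section 3).

### 1.1 Notation

Write $A=(v_i^Tv_j)_{i,j}$ for the Gram matrix and $h_q$ for the normalized Hermite polynomials. If $\sigma=\sum a_qh_q$ and $\sigma^*=\sum b_qh_q$, then
$$
L(w)=-\sum_{j=1}^k g(v_j^Tw),\qquad g(u)=\sum_q c_qu^q,\qquad c_q=a_qb_q .
$$

**Assumption 1.** All $c_q$ are nonnegative, the lowest degree $p$ with $c_p>0$ satisfies $p\ge3$, and the series has radius of convergence greater than one.

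Every such $g$ comes from the matched activations $\sigma=\sigma^*=\sum\sqrt{c_q}\,h_q$. We fix $A$ and $g$ and take $d$ large. Constants $c,C>0$ never depend on $d$.

A *minimum* means a local minimum of $L$ with positive definite spherical Hessian. By rotational symmetry, it lies in the span of the index vectors. We write $\pi_d(m)=\Pr[w(t)\to m]$.

A frame is *equiangular* if $v_i^Tv_j=\beta$ for all $i\ne j$. Its normalized average $\bar w$ satisfies
$$
v_j^T\bar w=\bar u:=\sqrt{\frac{1+(k-1)\beta}{k}} .
$$

### 1.2 The ODE in Polar Coordinates

Identify the span of the index vectors with $\mathbb R^k$, and let $y$ be the projection of $w$ onto it. Set
$$
u_j=v_j^Ty,\qquad G(y)=\sum_jg(u_j),\qquad F(y)=c_p\sum_ju_j^p,\qquad \Lambda=\sum_ju_jg'(u_j).
$$
As in Şimşek et al. (2025), equation (1) projects to a system that does not involve $d$:
$$
\dot y=\nabla G-\Lambda y,\qquad \dot u=Ag'(u)-\Lambda u,\qquad \dot G\ge(1-\|y\|^2)\|\nabla G\|^2.\tag{2}
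$$
By linear independence, $\nabla F$ vanishes only at $0$. Hence $0$ is an isolated zero of $\nabla G$. The curvature of $G$ along a great circle with unit tangent $\xi$ is
$$
\sum_jg''(u_j)(v_j^T\xi)^2-\Lambda.\tag{3}
$$

We resolve the degenerate equilibrium at $0$ by the classical polar blow-up. Write $y=r\theta$ with $\theta\in\mathbb S^{k-1}$, and change time by $d\tau=r^{p-2}dt$. Then
$$
r'=r(1-r^2)\,\theta^TH,\qquad \theta'=(I-\theta\theta^T)H,\qquad H(r,\theta)=r^{1-p}\nabla G(r\theta).\tag{4}
$$
This system is analytic across $r=0$, where $H=\nabla F(\theta)$. Its restriction to $r=0$ is the spherical gradient ascent flow of $F$, denoted $\Phi_\tau$.

**Lemma 1.1.** The initial direction is uniform and independent of the initial radius $r_0$. The density of $y(0)$ is at most $Cd^{k/2}e^{-d\|y\|^2/4}$. For fixed $\rho,a>0$,
$$
\Pr[r_0\ge\rho]\le Ce^{-d\rho^2/8},\qquad \mathbb E\,r_0^a\le Cd^{-a/2},\qquad \Pr[1\le r_0\sqrt d\le2]\ge c .
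$$

*Proof.* The density is $\frac{\Gamma(d/2)}{\pi^{k/2}\Gamma((d-k)/2)}(1-\|y\|^2)^{(d-k-2)/2}$, and its prefactor is of order $d^{k/2}$. The bounds follow by integration. ∎

**Proposition 1.2 (Baselines).**

1. Every minimum satisfies $\pi_d(m)\ge e^{-Cd}$.
2. If $g$ is a monomial, every minimum satisfies $\pi_d(m)\ge c$.
3. If $A=I$, then $\pi_d(v_j)\ge c$ for every $j$.

*Proof.* The basin of $m$ under (2) contains a closed ball inside $\{r<1\}$, where the initial density is at least $e^{-Cd}$. This proves part 1.

For a monomial, $\theta$ follows $\Phi$ at every radius. If it starts near $m$, then $\theta\to m$ and $F(\theta)$ stays bounded below by a positive constant. Thus $r\to1$, proving part 2.

For $A=I$, Şimşek et al. (2025, Appendix B.2) prove that $w(t)\to v_j$ when all $u_i(0)$ are positive and $u_j(0)$ is the unique largest. This event has probability $2^{-k}/k$. ∎

## 2 Missing Index Vectors

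All lower bounds below hold over unlimited training time. They remain true conditionally on positive initial dot products, since that event has positive probability independent of $d$. By Proposition 1.2, the order $e^{\Theta(d)}$ is the largest possible.

### 2.1 Exponential Width without Spurious Minima

Consider an equiangular frame with one vector moved slightly toward the others:
$$
v_1^Tv_j=\beta+\delta\quad(j\ge2),\qquad v_i^Tv_j=\beta\quad(2\le i<j).\tag{5}
$$
For $q\ge3$, define
$$
R_q(s)=\beta\big(1+(k-1)s^{q-1}\big)-(1-\beta)(s+s^2+\dots+s^{q-2}).
$$

**Theorem 2.1 (Benign landscape, exponential width).** Let $k\ge3$, let $P\ge5$ be odd, and suppose
$$
\frac1{1+2\sqrt{k-1}}<\beta<\frac{P-2}{k+P-2}.
$$
There is $\delta_0>0$ such that the following hold for the frame (5) and $g(u)=\eta u^3+u^P$, whenever $0<\eta\le\delta_0$ and $0\le\delta\le\delta_0$.

1. The loss has exactly $k$ local minima $m_1,\dots,m_k$, all nondegenerate. As $\eta,\delta\to0$, $m_j$ tends to the normalization of $v_j+s_*^{P-1}\sum_{i\ne j}v_i$, where $s_*$ is the unique root of $R_P$ in $(0,1)$.
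2. If $\delta=0$, then $\pi_d(m_j)\ge1/(2k)$ for every $j$.
3. If $\delta>0$, then with probability at least $1-Ce^{-cd}$, the projection $y(t)$ converges to $m_1$ or to $0$, and
$$
\sup_{t\ge0}\ \max_{j\ge2}\ (v_j^Tw(t))^2\le\bar u^2+\delta .
$$

Thus $\lceil4k\ln k\rceil$ neurons find all the minima with probability at least $1-1/k$ when $\delta=0$. For every small $\delta>0$, finding a second minimum takes $e^{\Theta(d)}$ neurons.

*Proof sketch.* The lower bound on $\beta$ leaves the cubic part of $G$ with only one critical direction of positive value. Since the cubic is odd, this implies that exactly one orbit emanates from $0$. Every neuron that starts within a fixed distance of $0$ and escapes must follow this orbit. For $\delta=0$, the orbit ends at the saddle $\bar w$, where neurons split symmetrically. For $\delta>0$, it misses the saddle and ends at $m_1$. The full proof is in Appendix B.1.

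**Example.** Take $k=3$, $\beta=0.3$ and $\sigma=\sigma^*=\sqrt\eta\,h_3+h_5$, with small $\eta,\delta>0$. Here $s_*<0.32$, so each minimum is within $0.02$ of its index vector. With high probability, none of $e^{cd}$ neurons ever has overlap above $0.74$ with $v_2$ or $v_3$. Even with a refitted second layer, the limiting network is no better than the single neuron $m_1$. Indeed, neurons orthogonal to the span are uncorrelated with both that neuron and the target.

**Remark.** As $P\to\infty$, we have $s_*\to\beta$. The minima can therefore be placed arbitrarily close to the index vectors. For large $k$, the dot products can also be as small as $O(k^{-1/2})$.

### 2.2 Every Non-Orthogonal Frame

Let $J$ be the set of indices $j$ such that $v_j^Tv_i\ne0$ for some $i\ne j$. The dot products may have either sign.

**Theorem 2.2 (Orthogonality is necessary).** Suppose $J\neq\emptyset$, and let $p\ge3$ be odd. There are $\epsilon,c,C>0$ such that the following holds for every $K\ge1$ and all sufficiently large $P$. For $g(u)=u^p+Ku^P$, each $v_j$ has a minimum within distance $C/P$, but
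$$
\Pr\Big[\exists t:\ \max_{j\in J}|v_j^Tw(t)|\ge1-\epsilon\Big]\le Ce^{-cd}.
$$

*Proof sketch.* Away from the index vectors, the high-degree term is negligible. Running the low-degree flow backward from $\pm v_j$, with $j\in J$, leads into $\{F<0\}$. A neuron must therefore pass through a fixed negative value of $G$ before reaching $\pm v_j$. This is impossible from a small initial projection, because $G$ increases. See Appendix C.

**Remark.** If $J=[k]$, a neuron outside the exceptional event attains correlation at most $k+o(1)$ as $P\to\infty$. The optimum is at least $K-k-o(1)$. Exponentially many neurons can thus all attain an arbitrarily small fraction of the optimal correlation.

### 2.3 Every Non-Monomial Activation

Theorem 2.2 adapts the activation to the frame. We now fix the activation, for example $\sigma=\sigma^*=h_3+h_4$, and rule out even weak recovery.

**Theorem 2.3 (A single component is necessary).** Suppose $g$ is not a monomial, and let $\epsilon>0$. There is an equiangular frame with $0<\beta\le\epsilon$ such that each $v_j$ has a minimum within distance $\epsilon$, but
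$$
\Pr\Big[\exists t:\ \max_j|v_j^Tw(t)|>\epsilon\Big]\le
\begin{cases}
Ce^{-cd},&p\text{ odd},\\
Cd^{-(p/2-1)},&p\text{ even}.
\end{cases}
$$

*Proof sketch.* There is a window with $\beta\asymp k^{-1/(p-1)}$ in which $G$ has maxima near the index vectors, while $F$ has lost them. For odd $p$, escaping neurons then follow the ray to $\bar w$. For even $p$, they follow one of the rays to $\pm\bar w$ unless they start in a thin separating layer. A monotonicity argument bounds the volume of this layer. See Appendix B.2.

## 3 The Sharp Exponent for Even Activations

For even activations, the radius increases along every trajectory with $0<r<1$. Every basin therefore reaches arbitrarily close to $0$. The remaining question is how thin it can be there.

**Theorem 3.1 (Sharp exponent).** Let $k\ge2$, let $p\ge4$ be even, and set
$$
\alpha=\frac12\left[\frac{(p-1)k}{\lambda}-(p+k-2)\right].
$$

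1. Suppose $ug'(u)>0$ for $0<|u|\le1$, as holds when either activation is even. For every frame with $\lambda_{\min}(A)=\lambda$, every minimum satisfies $\pi_d(m)\ge cd^{-\alpha}$.
2. For every $\lambda\in(0,1)$, there are a frame with $\lambda_{\min}(A)=\lambda$ and an $\epsilon>0$ such that the following holds for all sufficiently large even $P$. For $g(u)=u^p+u^P$, each $v_j$ has a minimum within distance $C/P$, but
$$
\Pr\Big[\exists t:\ \max_j|v_j^Tw(t)|\ge1-\epsilon\Big]\le Cd^{-\alpha}.
$$
For even $k$, the frame can be chosen with nonnegative dot products.

*Proof sketch.* Use $\log r$ as time. At $r=0$, the divergence of the angular velocity is at most $2\alpha$. Angular volume can therefore expand by at most $Cd^\alpha$ during escape. For the converse, we choose frames in which all backward orbits from the index vectors converge to a direction where the divergence equals $2\alpha$. See Appendix D.

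**Example.** For two index vectors at $60^\circ$ and $\sigma=\sigma^*=h_4+h_P$, with $P$ large and even, the necessary and sufficient width is $\Theta(d^4)$.

## 4 Discussion

**Time versus width.** In Theorems 2.1, 2.2 and 3.1(2), replacing the student activation by $h_P$ makes $g$ a monomial. The same teacher then requires only dimension-free width, by Proposition 1.2. Using its low-degree component shortens the search time from order $d^{P/2-1}$ to order $d^{p/2-1}$, but can increase the width exponentially.

**Limitations.**

- We treat population gradient flow on the correlation loss. The results do not cover interacting neurons and do not assert computational hardness.
- The constants depend on the target, and the exponential rates can be small. In Theorems 2.2 and 3.1(2), the tolerance and the degree depend on the frame.
- For a fixed non-monomial $g$ with even $p$, we do not determine the exact worst-case width. If the sign condition of Theorem 3.1 fails, our bounds leave it between $d^{p/2-1}$ and $e^{O(d)}$.

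## Appendix A. Escape from the Origin

Besides the unstable manifold theorem, the appendices use three standard facts.

- Every trajectory of an analytic gradient flow on a sphere converges to a critical point (Łojasiewicz, 1984).
- The initial points that converge to a critical point where the loss has a negative Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).
- A $C^1$ system on $\mathbb R^k$ whose Jacobian has nonnegative off-diagonal entries preserves the coordinatewise order (Kamke's theorem; Smith, 1995, Chapter 3).

The next lemma covers two situations.

- For odd $p$, let $\Sigma=\{\theta:F(\theta)\ge0\}$, and call every trajectory *admissible*.
- For even $p$, assume $A$ has nonnegative entries. Let $\Sigma$ be $\{\theta:v_j^T\theta\ge0\ \forall j\}$ or its negative, and call a trajectory admissible if $\theta(0)\in\Sigma$.

**Lemma A.1 (Funnel).** Suppose the only critical point of $F|_{\mathbb S^{k-1}}$ in $\Sigma$ is a nondegenerate local maximum $z$.

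1. Exactly one orbit $\Gamma$ of (2) satisfies $(r,\theta)\to(0,z)$ backward in time.
2. For small $\rho>0$, let $y_\rho$ be the first point of $\Gamma$ at radius $\rho$. If a sequence of admissible trajectories has $r_0\to0$ and reaches radius $\rho$, its first hitting points converge to $y_\rho$.
3. Suppose $\Gamma$ converges to a minimum $m$. For every $\epsilon>0$, there is $\rho_0>0$ such that every admissible trajectory with $r_0\le\rho_0$ stays within $\epsilon$ of $\Gamma$ and converges to $m$ or $0$.

*Proof.* Since $\nabla F(z)=pF(z)z\ne0$ and $F\ge0$ on $\Sigma$, we have $F(z)>0$. The linearization of (4) at $(0,z)$ is block triangular. Its radial eigenvalue is $pF(z)>0$, and its angular block is negative definite. The unstable manifold is therefore a curve transverse to $\{r=0\}$. Its branch in $\{r>0\}$ is $\Gamma$. This proves part 1.

Take $\rho<1$ so small that $\nabla G\neq0$ for $0<r\le\rho$, and that $r$ increases strictly along $\Gamma$ until it exceeds $\rho$. In the even case, also require $ug'(u)\ge0$ for $|u|\le\rho$. Then (2) preserves the condition $\theta\in\Sigma$ while $r\le\rho$: at $u_j=0$, the velocity $\sum_iA_{ji}g'(u_i)$ has the required sign.

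Consider a sequence as in part 2, and let $y_*$ be a subsequential limit of its hitting points. The hitting times tend to infinity because $0$ is an equilibrium. By continuous dependence, the entire backward orbit of $y_*$ lies in $\{r\le\rho,\ G\ge0\}$. In the even case, it also satisfies $\theta\in\Sigma$. The last inequality in (2) implies that this orbit tends backward to $0$.

In (4), its backward limit set is thus a nonempty compact invariant subset of $\{0\}\times\Sigma$. For odd $p$, this uses $G=r^p(F(\theta)+O(r))$. Every complete orbit of $\Phi$ inside $\Sigma$ converges to $z$ in both time directions. Since $F$ is monotone along it, such an orbit is constant. The limit set is therefore $\{(0,z)\}$, and $y_*\in\Gamma$. Its past stays in $\{r\le\rho\}$, so $y_*=y_\rho$. This proves part 2.

For part 3, take $\rho\le\epsilon$. A trajectory that never reaches radius $\rho$ converges to $0$ by (2). If $r_0$ is small enough, every other admissible trajectory passes as close to $y_\rho$ as we wish. It then follows $\Gamma$ for a fixed finite time into an arbitrarily small trapping neighborhood of the asymptotically stable point $m$. ∎

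## Appendix B. Equiangular Frames and Their Perturbations

For the frame (5), the plane $u_2=\dots=u_k$ is invariant. Where $u_1>0$, equation (2) gives the following equation for $s=u_2/u_1$:
$$
\dot s=\frac{g'(u_1)}{u_1}\Psi,\qquad
\Psi=\beta+\delta-s+\frac{g'(su_1)}{g'(u_1)}\Big(1+(k-2)\beta-(k-1)(\beta+\delta)s\Big).\tag{6}
$$
For $\delta=0$ and $g(u)=u^q$, this reduces to $\Psi=(1-s)R_q(s)$.

Suppose $\delta=0$ and the coordinates $u_i$ have a common value $x$ on an index set $S$. For a unit vector $\xi$ in the span of $\{v_i-v_j:i,j\in S\}$, the products $v_l^T\xi$ vanish outside $S$. They have sum $0$ and sum of squares $1-\beta$. The curvature (3) in this direction is therefore
$$
(1-\beta)g''(x)-\Lambda.\tag{7}
$$
These directions have no mixed Hessian terms with directions invariant under permutations of $S$.

**Lemma B.1.** Consider $F_q=\sum_ju_j^q$ on $\mathbb S^{k-1}$, for an equiangular frame with $0<\beta<1$.

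1. For odd $q$, every critical point with $F_q\ge0$ has $F_q>0$ and $u\ge0$.
2. If $R_q>0$ on $[0,1]$, the only critical point with $u\ge0$ is $\bar w$. It is a nondegenerate local maximum.
3. If $R_q(1)<0$, then $R_q$ has a unique root $s_*$ in $[0,1]$, and this root is simple. The $k$ normalized vectors $v_j+s_*^{q-1}\sum_{i\ne j}v_i$ are nondegenerate local maxima. Every other critical point with $u\ge0$ has a direction of positive curvature.

*Proof.* At a critical point with value $\mu=F_q$, we have $\mu\ne0$ and
$$
\mu u_j=(1-\beta)u_j^{q-1}+\beta\sum_iu_i^{q-1}.\tag{8}
$$
Part 1 follows.

If $u\ge0$, all coordinates are positive by (8). Strict convexity shows that they take at most two values. Unless the point is $\bar w$, suppose $a$ coordinates equal $x$ and the others equal $sx$, where $1\le a<k$ and $0<s<1$. Subtracting the two equations in (8) and substituting back gives
$$
\mu=(1-\beta)x^{q-2}(1+s+\dots+s^{q-2}),\qquad R_q(s)=-\beta(a-1)(1-s^{q-1}).\tag{9}
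$$
In particular, $R_q(s)\le0$. By (7), the curvature at $\bar w$ is $-q\bar u^{q-2}R_q(1)$ in every tangent direction, which recovers the threshold of Şimşek et al. (2025). This proves part 2.

For part 3, Descartes' rule of signs allows at most two positive roots, counted with multiplicity. Since $R_q(0)>0$, $R_q(1)<0$ and $R_q(s)\to\infty$, exactly one lies in $(0,1)$, and $R_q'(s_*)<0$.

The point $\bar w$ has positive curvature. At every other critical point with $u\ge0$, equation (9) gives
$$
(1-\beta)(q-1)(sx)^{q-2}<\mu<(1-\beta)(q-1)x^{q-2}.
$$
If $a\ge2$, the right inequality and (7) give a direction of positive curvature. If $a=1$, then $s=s_*$. By (6), this point is indeed critical and is a nondegenerate maximum along its invariant circle. The left inequality gives negative curvature in the remaining directions. Its stated form follows because it is parallel to $\nabla F_q$. ∎

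### B.1 Proof of Theorem 2.1

The lower bound on $\beta$ says that $R_3$ has negative discriminant, so $R_3>0$. The upper bound says that $R_P(1)<0$. Choose $v_j=A^{1/2}e_j$, so that the frame depends smoothly on $\delta$.

**Landscape.** A critical point of $L$ satisfies $\nabla G=\Lambda w$. There are three cases.

- If $\Lambda=0$, then $g'(u_j)=0$ for all $j$, so $y=0$. This is not a local minimum, because $G$ is a nonzero odd polynomial.
- If $\Lambda<0$, then $w$ lies in the span. By (3), the loss has negative curvature orthogonally to the span.
- If $\Lambda>0$, then $w$ again lies in the span. For small $\eta,\delta$, compactness places it near a critical point of the unperturbed $F_P$ with $F_P\ge0$.

Lemma B.1 classifies the unperturbed points in the last case. Near each of the $k$ nondegenerate maxima there is exactly one perturbed critical point, and it is a minimum of $L$. Near all the others, a direction of negative curvature of $L$ persists. This proves part 1. It also shows that every other critical point with $y\ne0$ has a negative Hessian eigenvalue.

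**The symmetric frame.** Since $G$ is odd, $G(y(0))>0$ with probability $1/2$. Such a trajectory cannot converge to $y=0$, so it almost surely converges to some $m_j$. For $\delta=0$, symmetry makes the $k$ probabilities equal. This proves part 2.

**The perturbed frame.** At $\delta=0$, Lemma B.1 shows that $F_3$ has exactly one critical point in $\{F_3\ge0\}$, a nondegenerate maximum. By compactness and the implicit function theorem, this remains true for small $\delta$, independently of $\eta$. Lemma A.1 therefore applies.

Let $\delta>0$, and consider the sector
$$
W=\{u_1>0,\ u_2=\dots=u_k=su_1,\ 0\le s\le1\}.
$$
In (6), we have $\Psi=\beta+\delta>0$ at $s=0$ and $\Psi=-(k-2)\delta<0$ at $s=1$. Thus $W$ is forward invariant. Trajectories starting in $W$ near $0$ have $G>0$, so they reach radius $\rho$. Lemma A.1(2) gives $y_\rho\in W$.

It follows that $\Gamma$ converges to a nonzero critical point in $W$. This point lies on the unit arc of $W$. On that arc, $\Psi$ is a function $\psi_{\eta,\delta}(s)$, and
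$$
\psi_{\eta,\delta}\longrightarrow(1-s)R_P(s)\quad\text{in }C^1[0,1]\quad\text{as }\eta,\delta\to0 .
$$
The limit has derivative $-R_P(1)>0$ at $s=1$. For small parameters, $\psi_{\eta,\delta}$ is therefore increasing on a fixed interval ending at $1$. Since $\psi_{\eta,\delta}(1)<0$, it has no zero in that interval. All its zeros are consequently near $s_*$, where the only critical point is $m_1$. Hence $\Gamma\to m_1$.

On $W$, for $j\ge2$,
$$
u_j^2\le\frac{\|u\|^2}{k}\le\frac{\lambda_{\max}(A)}k\le\bar u^2+\delta-\frac\delta k .
$$
The part of $\Gamma$ before $y_\rho$ satisfies the same bound if $\rho\le\bar u$. Lemma A.1(3), with small $\epsilon$, gives the conclusion of part 3 whenever $r_0\le\rho_0$. Lemma 1.1 bounds the remaining probability. ∎

### B.2 Proof of Theorem 2.3

**The frame.** Since $g$ is not a monomial, $\vartheta:=pc_p/g'(1)<1$. Set
$$
\gamma_0=\max_{x\ge1}\frac{x-1}{x^{p-1}},\qquad \gamma\in(\gamma_0,\gamma_0/\vartheta),\qquad \beta=\Big(\frac{\gamma}{k-1}\Big)^{1/(p-1)}.
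$$
We will fix $k$ large. As $k\to\infty$, we have $\beta\to0$, $k\beta\to\infty$ and $\bar u\to0$.

We first show that $R_p>0$ on $[0,1]$. The function $1+\gamma x^{p-1}$ exceeds $x$ on $[0,\infty)$ and grows superlinearly. It therefore exceeds $x/(1-s_0)$ for some $s_0\in(0,1)$. For $s=\beta x\le s_0$,
$$
R_p(s)/\beta\ge1+\gamma x^{p-1}-x/(1-s_0)>0 .
$$
For $s\in[s_0,1]$, we have $R_p(s)\ge(k-1)\beta s_0^{p-1}-p>0$ when $k$ is large.

**Minima near the index vectors.** Let $e$ be the unit vector along $\sum_{j\ge2}(v_j-\beta v_1)$. Then $e\perp v_1$, and $v_j^Te=\kappa>0$ for $j\ge2$, where
$$
\kappa^2=(1-\beta)\Big(\beta+\frac1{k-1}\Big)\sim\beta .
$$
On the invariant circle $v_1\cos\phi+e\sin\phi$, the function $G$ equals
$$
\Omega(\phi)=g(\cos\phi)+(k-1)g(\beta\cos\phi+\kappa\sin\phi).
$$
Differentiating, and using $(k-1)\beta^{p-1}=\gamma$, gives
$$
\beta^{-1/2}\,\Omega'\big(\sqrt\beta\,(x-1)\big)\longrightarrow g'(1)\big(1-x+\vartheta\gamma x^{p-1}\big)
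$$
in $C^1$ on compact subsets of $[1,\infty)$. The limit is strictly convex and positive at $1$. It is negative somewhere because $\vartheta\gamma<\gamma_0$. Its first zero therefore has negative derivative.

Consequently, $\Omega$ has a nondegenerate maximum at a positive angle $O(\sqrt\beta)$. By symmetry, this is a critical point of $L$. There $g''(u_2)\to0$, while $\Lambda\ge u_1g'(u_1)\to g'(1)$. Equations (3) and (7) show that it is a minimum. Permuting the indices gives a minimum near every $v_j$.

**The funnel.** At $\bar w$, the curvature (7) is
$$
pc_p\bar u^{p-2}\big[(p-1)(1+o(1))-k\bar u^2(1+o(1))\big]<0 .
$$
Thus $\bar w$ is a minimum. The segment from $0$ to $\bar w$ is invariant and has $\Lambda>0$, so it is the orbit $\Gamma$. For even $p$, the same statements hold for $-\bar w$, because $\bar u\to0$.

Fix $k$ so large that these conclusions hold, that $\beta,\bar u\le\epsilon/2$, and that the minima above are within $\epsilon$ of the index vectors. Lemmas B.1 and A.1 give $\rho_0>0$ such that every admissible trajectory with $r_0\le\rho_0$ satisfies $\|u(t)\|_\infty\le\epsilon$ forever. For odd $p$, Lemma 1.1 completes the proof.

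**The separating layer for even $p$.** For the rest of this proof, norms are sup norms. Near $0$, we have $g''\ge0$ and $g'(x)/g''(x)=O(|x|)$. The Jacobian of the $u$-equation in (2) has entries
$$
M_{ij}g''(u_j)-\Lambda\,\mathbf 1_{i=j},\qquad
M_{ij}=A_{ij}-u_i\Big(u_j+\frac{g'(u_j)}{g''(u_j)}\Big).
$$
Choose $a\in(0,\epsilon)$ so small that, on the box $\|u\|\le a$, we have $r\le\rho_0$, $g''(u_j)\ge0$ and $M_{ij}\in[\beta/2,2]$, and the only equilibrium is $0$.

Let $\xi$ solve the variational equation inside this box. Then $\tilde\xi=e^{\int\Lambda}\xi$ solves a linear system with the nonnegative matrix $(M_{ij}g''(u_j))$. The variational equation therefore preserves the coordinatewise order. If $\xi(0)=\mathbf 1$, each $\tilde\xi_i$ lies between $1+\beta Z/2$ and $1+2Z$, where $Z=\int\sum_jg''(u_j)\tilde\xi_j\ge0$. Hence
$$
\min_i\xi_i\ge\frac\beta4\max_i\xi_i>0.\tag{10}
$$

Call a vector *mixed* if it has both a positive and a negative coordinate. Let $E$ be the set of initial points in the open box whose trajectories reach its boundary and are mixed up to and including that time. Any other trajectory starting in the open box either stays there or becomes admissible there. It suffices to bound $\Pr[u(0)\in E]$.

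Take two points of $E$, both of norm at most $\varrho$, that differ by $\ell\mathbf 1$ with $\ell>0$. For $0\le\nu\le\ell$, let $u^\nu(t)$ start at the lower point plus $\nu\mathbf 1$, and set $\xi^\nu=\partial_\nu u^\nu$. Let $T$ be the first time that any of these solutions has norm $a$. Up to time $T$, they are ordered by $\nu$. The two extreme solutions are mixed, so all of them are mixed.

If $U\le U'$ are mixed vectors, then
$$
\min_i(U'_i-U_i)\le\min(\|U\|,\|U'\|).
$$
To see this, use first a negative coordinate of $U'$ and then a positive coordinate of $U$. Integrating (10) in $\nu$, we conclude that any two of our solutions satisfy
$$
\|U'-U\|\le\frac4\beta\min(\|U\|,\|U'\|).
$$
At time $T$, all of them therefore have norm at least $a/(1+4/\beta)$. In particular, $\|\dot u^\nu(T)\|\ge c$.

The velocity $\dot u^\nu$ also solves the variational equation, and $\|\dot u^\nu(0)\|\le C\varrho^{p-1}$. Order preservation gives
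$$
|\dot u_i^\nu(T)|\le C\varrho^{p-1}\xi_i^\nu(T)\qquad\text{for all }i .
$$
Together with (10), this yields $\min_i\xi_i^\nu(T)\ge c\varrho^{1-p}$. Integrating in $\nu$ gives $2a\ge c\ell\varrho^{1-p}$, or $\ell\le C\varrho^{p-1}$.

By Fubini's theorem, $E\cap\{\|u\|\le\varrho\}$ has volume at most $C\varrho^{k+p-2}$. Summing the density bound of Lemma 1.1 over shells of thickness $d^{-1/2}$ gives
$$
\Pr[u(0)\in E]\le Cd^{k/2}\sum_{i\ge1}e^{-c(i-1)^2}\Big(\frac i{\sqrt d}\Big)^{k+p-2}\le Cd^{-(p/2-1)}.
$$
The probability of starting outside the open box is exponentially small. ∎

## Appendix C. Non-Orthogonal Frames

Throughout this appendix, $g(u)=u^p+Ku^P$ with $K\ge1$ fixed. The first two lemmas allow either parity of $p$.

**Lemma C.1.** For large $P$, each $v_j$ has a minimum within distance $C/P$.

*Proof.* Consider the cap in $\mathbb S^{k-1}$ of angular radius $1/(2\sqrt P)$ around $v_j$. There $u_j^P\ge7/8$, and every unit tangent vector satisfies $(v_j^T\xi)^2\le1/(4P)$. The term $Ku_j^P$ contributes at most $KP(1/4-7/8)$ to (3). All other terms contribute $O(1)$, since $|u_i|$ is bounded away from $1$ for $i\neq j$.

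Thus $G$ has curvature at most $-KP/2$ on the cap. Its spherical gradient at $v_j$ is $O(1)$, so it has a nondegenerate maximum within distance $C/P$. Finally, $\Lambda>0$ there, which makes this point a minimum of $L$. ∎

**Lemma C.2 (Approach to an index vector).** Given $T>0$ and $0<\delta\le1/2$, there are $\epsilon,\rho\in(0,1/2)$, independent of $K$, such that the following holds for large $P$. Suppose $r_0\le\rho$, and $\max_{j\in J}|u_j|$ first reaches $1-\epsilon$ at rescaled time $\tau_1$, with $u_j=\pm(1-\epsilon)$. Then $\tau_1>T$, and for $0\le\tau\le T$,
$$
\|\theta(\tau_1-\tau)-\Phi_{-\tau}(\pm v_j)\|\le\delta,\qquad r(\tau_1-\tau)\ge2\rho,\qquad \|u(\tau_1-\tau)\|_\infty\le1-\epsilon .
$$

*Proof.* Wherever $\|u\|_\infty\le1-\epsilon$,
$$
\|H-\nabla F(\theta)\|\le kKP(1-\epsilon)^{P-p}=:e_P,\qquad e_P\to0.\tag{11}
$$
The flow $\Phi$ preserves the span of $\{v_j:j\in J\}$, which is orthogonal to the remaining index vectors.

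Follow the trajectory backward from $\tau_1$, for $\tau\le\min(T,\tau_1)$, as long as the first asserted bound holds. During this time, $|u_i|\le\delta\le1-\epsilon$ for $i\notin J$. For $i\in J$, the definition of $\tau_1$ gives $|u_i|\le1-\epsilon$. Hence (11) applies.

At $\tau_1$, we have $r\ge1/2$ and $\|\theta\mp v_j\|\le\sqrt{2\epsilon}$. Once $e_P\le1$, Grönwall's inequality in (4) bounds the angular error by $e^{C_0T}(\sqrt{2\epsilon}+Te_P)$ and gives $r\ge e^{-C_0T}/2$. Here $C_0$ depends only on $A$ and $p$.

Take $\rho=e^{-C_0T}/4$. Choose $\epsilon$ small and then $P$ large, so that the angular error is strictly below $\delta$. By continuity, the bounds hold on the whole interval. Since $r_0\le\rho$, this also forces $\tau_1>T$. ∎

**Proof of Theorem 2.2.** Lemma C.1 supplies the minima. Fix $j\in J$, and consider the Euclidean descent
$$
\dot\zeta=-\nabla F(\zeta),\qquad\zeta(0)=\pm v_j.\tag{12}
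$$
Up to a time change, its direction follows $\Phi$ backward. We claim that $F(\zeta)$ becomes negative.

Otherwise, $\frac d{dt}\|\zeta\|^2=-2pF(\zeta)\le0$, so the solution exists for all time. Write $\zeta=\sum_i\omega_iv_i$. Since $p$ is odd,
$$
\dot\omega_i=-p(v_i^T\zeta)^{p-1}\le0 .
$$
Choose $i\neq j$ with $A_{ij}\ne0$. Then $\omega_i(0)=0$ and $\dot\omega_i(0)<0$, so $\omega_i(t)\le\omega_i(1)<0$ for $t\ge1$. By linear independence, $\|\zeta\|$ and $\|\nabla F(\zeta)\|$ are bounded away from zero for these times. Thus $\frac d{dt}F=-\|\nabla F\|^2\le-c$, a contradiction.

Since $F$ is monotone along $\Phi$, we can choose $T,\delta,b>0$ such that $F\le-2b$ within distance $\delta$ of every $\Phi_{-T}(\pm v_j)$, $j\in J$. Apply Lemma C.2. For large $P$, a trajectory with $r_0\le\rho$ that reaches the stated overlap satisfies
$$
G(y(\tau_1-T))\le r^p\big(-2b+kK(1-\epsilon)^{P-p}\big)\le-b(2\rho)^p .
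$$
On the other hand, $G$ increases and $G(y(0))\ge-(k+1)r_0^p$ for large $P$. Hence $r_0$ is bounded below by a positive constant depending only on $A$ and $p$. Lemma 1.1 completes the proof. ∎

## Appendix D. Proof of Theorem 3.1

### D.1 Polynomial Width Suffices

The sign condition gives $\theta^TH>0$, including at $r=0$. For $0<r<1$, we may therefore write
$$
\frac{d\theta}{d\log r}=X(r,\theta):=\frac{(I-\theta\theta^T)H}{(1-r^2)\,\theta^TH}.
$$
This field is smooth on $[0,1)\times\mathbb S^{k-1}$, and $X(0,\cdot)=\nabla_{\mathbb S}F/(pF)$.

Put $x_j=v_j^T\theta$. By homogeneity, $\Delta_{\mathbb S}F=\Delta F-p(p+k-2)F$. Hence
$$
\operatorname{div}X(0,\theta)=(p-1)\frac{\sum_jx_j^{p-2}}{\sum_jx_j^p}-(p+k-2)-\frac{\|\nabla_{\mathbb S}F\|^2}{pF^2}.\tag{13}
$$
Chebyshev's sum inequality gives $(\sum x_j^{p-2})(\sum x_j^2)\le k\sum x_j^p$. Also, $\sum x_j^2\ge\lambda$. Thus (13) is at most $2\alpha$.

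The basin of $m$ contains $\{r_1\}\times U$ for some $r_1<1$ and some nonempty open $U\subset\mathbb S^{k-1}$. For $r\le r_1$, we have $\operatorname{div}X\le2\alpha+Cr$. By Liouville's formula, the diffeomorphism carrying directions at radius $r_0$ to directions at radius $r_1$ has Jacobian
$$
\exp\left(\int_{r_0}^{r_1}\operatorname{div}X\,\frac{dr}r\right)\le Cr_0^{-2\alpha}.
$$
The preimage of $U$ therefore has measure at least $cr_0^{2\alpha}$. Lemma 1.1 gives $\pi_d(m)\ge cd^{-\alpha}$. ∎

### D.2 The Exponent Is Attained

**The frame.** Take $A=I-N$, where $N$ is the adjacency matrix of a connected regular graph, scaled to have row sums $1-\lambda$. Then $\lambda_{\min}(A)=\lambda$. The complete graph works for every $k\ge2$.

For even $k$, we may instead use the balanced complete bipartite graph. Negating the vectors on one side then makes all dot products nonnegative. This changes neither the spectrum nor the loss, since $g$ is even, so we work with $A=I-N$. Lemma C.1 supplies the minima.

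**The extremal direction.** Let $z=(k\lambda)^{-1/2}\sum_jv_j$. All products $v_j^Tz$ equal $\sqrt{\lambda/k}$. Therefore
$$
X(r,\pm z)=0\quad\text{for all }r<1,\qquad \operatorname{div}X(0,\pm z)=2\alpha .
$$
For a unit vector $\xi\perp z$, equation (3) gives
$$
\xi^TD_\theta X(0,z)\,\xi=\frac{p-1}{\lambda}\sum_j(v_j^T\xi)^2-1\ge p-2\ge2 .
$$
For $r\le1/4$, we have $P^2r^{P-p}\le Cr$ uniformly in $P>p$. Consequently, $\|X(r,\cdot)-X(0,\cdot)\|_{C^1}\le Cr$ uniformly in $P$. There are thus small $\delta,r_2>0$, independent of $P$, such that
$$
(\theta-z)^TX(r,\theta)\ge\|\theta-z\|^2\qquad\text{if }\|\theta-z\|\le2\delta,\ r\le r_2.\tag{14}
$$
The same holds at $-z$.

**Backward orbits of the index vectors.** We claim that $\Phi_{-\tau}(v_j)\to z$. In the coordinates $\zeta=\sum\omega_iv_i$, equation (12) becomes
$$
\dot\omega_i=p\big((N\omega)_i-\omega_i\big)^{p-1},\qquad\omega(0)=e_j .
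$$
Since $p-1$ is odd, this system preserves the coordinatewise order. It has solutions $a(t)\mathbf 1$ with $\dot a=-p\lambda^{p-1}a^{p-1}$. Comparison with these solutions gives $0\le\omega\le\mathbf 1$ for all time.

A positive coordinate stays positive, because $\dot\omega_i\ge-p\omega_i^{p-1}$. If $\omega_i(1)=0$, then $\omega_i$ vanishes on $[0,1]$, which forces its neighbors to vanish there too. By connectivity, this contradicts $\omega_j(0)=1$. Hence all coordinates of $\omega(1)$ are positive.

From time $1$ onward, $\omega$ lies between two positive solutions $a(t)\mathbf 1$. Regardless of its initial value, each satisfies
$$
a(t)\sim\big(p(p-2)\lambda^{p-1}t\big)^{-1/(p-2)}.
$$
All ratios of coordinates of $\omega$ therefore tend to $1$, proving the claim.

**The volume bound.** Choose $T$ such that $\|\Phi_{-T}(\pm v_j)\mp z\|\le\delta$ for every $j$. Apply Lemma C.2 with $J=[k]$, and set $r_3=\min(\rho,r_2)$.

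Consider a trajectory with $r_0\le r_3$ that reaches overlap $1-\epsilon$ in absolute value. At time $\tau_1-T$, it has radius at least $2\rho$, and its direction lies in one of the caps $\|\theta\mp z\|\le2\delta$.

By (14) at $r=0$, the field $\nabla_{\mathbb S}F$ points strictly outward on the boundaries of these caps. The bound (11) holds throughout $[0,\tau_1]$. For large $P$, the trajectory therefore cannot enter either cap during this interval. Its direction must already have been in the cap when $r=r_3$.

Now follow any point of either cap backward from radius $r_3$. Equation (14) gives $\|\theta\mp z\|\le2\delta r/r_3$, and hence $\operatorname{div}X\ge2\alpha-Cr$ along its orbit. By Liouville's formula, the preimages of the two caps at radius $r_0$ have measure at most $Cr_0^{2\alpha}$. Lemma 1.1 gives
$$
\Pr\Big[\exists t:\ \max_j|u_j(t)|\ge1-\epsilon\Big]\le C\,\mathbb E\,r_0^{2\alpha}+\Pr[r_0>r_3]\le Cd^{-\alpha}.\qquad\blacksquare
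$$
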